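\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title[]{Randomized Near Neighbor Graphs, Low Frequencies and Spectral Clustering with $2n$ Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Sample $n$ points from a closed manifold and let each point choose $k\geq 2$ of its $K$ nearest neighbors at random, where $k$ is fixed and $\log n\ll K\ll n$. We prove that the eigenvalues and eigenvectors of the Laplacian of the giant component converge to those of the same weighted Laplace--Beltrami operator as for the full $K$-nearest neighbor graph. The constant is not the one obtained by taking expectations: $k$ edges per point act like $k-1$. This is a special case of a theorem that involves no geometry. For a large class of sampling rules, $2n$ unweighted random edges reproduce the entire low end of the spectrum up to a factor $1+o(1)$, and the corresponding resolvents and heat kernels up to $o(1)$ in operator norm.
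\end{abstract}
\maketitle

\section{Introduction and Main Results}

\subsection{Introduction.} Linderman, Mishne, Kluger \& Steinerberger \cite{lmks} proposed replacing the $K$-nearest neighbor graph of a data set by a graph in which each point keeps only a few random edges. They proved that $\sim n\log\log n$ such edges produce a component of size $n-o(n)$. Their experiments show something much stronger: on about $2.5$ million images, keeping $2$ out of $100$ neighbors gave a spectral embedding as good as that from the $50$ nearest neighbors. They left the behavior of the spectrum and of the random walk open.
\begin{quote}
If every point keeps just two random edges, does the graph Laplacian still have the right eigenvalues and eigenvectors?
\end{quote}
The existing theory of such graphs is about connectivity. For the version with a fixed radius, Broutin, Devroye, Fraiman \& Lugosi \cite{bdfl} found the connectivity threshold, and Broutin, Devroye \& Lugosi \cite{bdl} showed that little more than one choice per point gives a component of size $n-o(n)$. See \cite{chen,holm} for the components of $k$-out subgraphs of general graphs and \cite{parviz} for a recent application. Spectral convergence is known for the full graph when $K\gg\log n$, by work of Calder \& Garc\'ia Trillos \cite{calder}. Armstrong \& Venkatraman \cite{av} reach bounded mean degree, with rates and an implicitly defined constant, for the fixed-radius graph on a homogeneous Poisson cloud in a Euclidean domain.

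We show that the answer to the question is yes. The difficulty is that a Laplacian with $2n$ random edges is not close to its expectation, and the expectation predicts the wrong eigenvalues.

\subsection{Points on a manifold.} Throughout, $G$ is an unweighted graph with $kn$ edges, $k$ of them chosen by each vertex. A pair that is chosen from both ends is a double edge. Its Laplacian is $L$. We let $V_0$ be the union of the components with more than $\log n$ vertices and $L_0$ the restriction of $L$ to $V_0$. Eigenvalues $\lambda_1\leq\lambda_2\leq\dots$ are listed with multiplicity.

Let $\mathcal M$ be a smooth, compact, connected, orientable submanifold of Euclidean space, without boundary and of dimension $d\geq2$, and let $\rho$ be a smooth positive probability density on it. We write $0=\mu_1<\mu_2\leq\dots$ for the eigenvalues of $-\rho^{-1}\operatorname{div}(\rho^{1-2/d}\nabla\,\cdot\,)$ and $\omega_d$ for the volume of the unit ball in $\mathbb R^d$.

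\begin{thm}[Two random neighbors suffice]\label{thm:man}
Fix $k\geq2$ and let $K/\log n\to\infty$ and $K/n\to0$. Draw $n$ i.i.d.\ points from $\rho$ and join each to a uniformly random $k$-element subset of its $K$ nearest neighbors. With high probability $V_0$ is a single component of size $n-o(n)$, and for every fixed $j$
$$\left(\frac{n\omega_d}{K}\right)^{2/d}\lambda_j(L_0)\longrightarrow\frac{k-1}{d+2}\,\mu_j\qquad\mbox{in probability.}$$
In $L^2$ of the empirical measure, every corresponding normalized eigenvector, extended by zero, is within distance $o(1)$ of an eigenfunction with eigenvalue $\mu_j$.
\end{thm}

\begin{enumerate}
\item The expectation $\E L$ has $k$ in place of $k-1$. For $k=2$ it is wrong by a factor of $2$.
\item One neighbor does not suffice. If $k=1$, a component of linear size is a tree plus one edge, and all degrees are $O(\log n)$. Cutting at a centroid of the tree gives $\lambda_2\lesssim(\log n)/n\ll(K/n)^{2/d}$.
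\item By a diagonal argument, any prescribed accuracy is reached with $K=C\log n$ for a sufficiently large $C$. This is the scale considered in \cite{lmks}.
\end{enumerate}

\subsection{Arbitrary sampling rules.} Let $P$ be a stochastic matrix with zero diagonal on a set $V$ of size $n$. We call $y$ a \emph{candidate} of $x$ if $P(x,y)>0$. Each $x$ independently draws $k$ samples from $P(x,\cdot)$, conditioned to be distinct, and is joined to them. The operator we wish to recover is the symmetric matrix $\cL$ given by
$$\langle u,\cL u\rangle=\cE(u)=\sum_{x,y}P(x,y)(u(x)-u(y))^2.$$
We consider a sequence of such matrices, with $n\to\infty$, under three assumptions.
\begin{enumerate}
\item[(A1)] There are many candidates: $p=\max_{x,y}P(x,y)$ satisfies $p\log n\to0$.
\item[(A2)] The rule is nearly symmetric: $\gamma=\max_x\sum_y|P(x,y)-P(y,x)|\to0$.
\item[(A3)] There are $\tau\geq0$ and $\eta>0$ with $\eta\log n\to0$ such that, for all $u$,
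$$|Pu(x)-Pu(y)|^2\leq\eta\left(\cE(u)+\tau\|u\|^2\right)\qquad\mbox{whenever }P(x,y)>0.$$
\end{enumerate}
With $\tau=0$, the last condition says that the effective resistance between the candidate sets of adjacent points is small, a property of the kind studied in \cite{lrh}. It rules out bottlenecks that the sample could miss. With $\tau>0$ the inequality always holds for $\eta=2p/\tau$. We put
$$h=\frac{\log n}{\log\left(1/(p\log n)\right)}.$$
Thus $1\leq h=o(\log n)$, and $h$ is bounded if $p\leq n^{-c}$. A function of $L_0$ is regarded as a matrix on $V$, extended by zero.

\begin{thm}[Low frequencies survive]\label{thm:main}
Fix $k\geq2$, assume \emph{(A1)--(A3)}, and let $\lambda^*>0$ satisfy $\tau\leq\lambda^*=o(h^{-2})$. For every continuous $f$ on $[0,\infty)$ that vanishes at infinity,
$$\sup_{\tau\leq\lambda\leq\lambda^*,\ \lambda>0}\left\|f\left(\frac{L_0}{\lambda}\right)-f\left(\frac{(k-1)\cL}{\lambda}\right)\right\|\longrightarrow0\qquad\mbox{in probability,}$$
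where the norm is the operator norm. With high probability $|V_0|=n-o(n)$ and, simultaneously for all $j$ with $\lambda_j(\cL)\leq\lambda^*$,
$$|\lambda_j(L_0)-(k-1)\lambda_j(\cL)|\leq o(1)\,(\lambda_j(\cL)+\tau).$$
\end{thm}

\begin{enumerate}
\item No dimension or spectral gap enters, and the number of eigenvalues is unrestricted. When $\tau=0$, the eigenvalues may be arbitrarily small.
\item The logarithm cannot be removed. Let the candidates be the $K/2$ points on either side in a cycle. Then $\gamma=0$, and the argument of \S3 gives $\eta\lesssim1/K$ with $\tau=0$. For $K\geq4k$, a given gap is crossed by no edge with probability at least $4^{-kK}$, independently for gaps at distance $K$. If $K\leq c\log n$ with $c$ small, all components therefore have size at most $n^{2/3}$ with high probability. The conclusion of the theorem would force one of size $n-o(n)$.
\end{enumerate}

\subsection{The Big Picture.} Here is a heuristic for the constant. The increments of a slowly varying function along the $kn$ edges look like independent centered random variables. Small changes to the $n$ values of the function remove the projection of this noise onto the gradients, a space of dimension about $n$. A fraction $(k-1)/k$ of the energy remains. The same factor is known as the inversion bias of sample covariance matrices (see \cite{dldm}), and the dimension count is Foster's identity for effective resistances.

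To make this precise we use a corrector with a mass term, as in stochastic homogenization \cite{pv}, and a leave-one-out argument, as in random matrix theory \cite{sb}. The harder task is to show, without any geometry, that $G$ has no other functions of low energy. For this we combine sprinkling and pruning with a decomposition in frequency. The main outside tools are the matrix Efron--Stein inequality of Paulin, Mackey \& Tropp \cite{pmt} and the theorem of Park \& Pham on selector processes \cite{pp}.

\section{Applications}

\subsection{Spectral clustering and diffusion.} Taking $f$ to be a bump function in Theorem \ref{thm:main} shows that the projection onto a group of low eigenvectors is preserved, provided the group is separated from the other eigenvalues by a fixed relative gap. This projection determines the spectral embedding up to an orthogonal map. The choice $f(z)=e^{-z}$ describes the random walk that crosses every edge at rate one. If $\tau=0$, then
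$$\big\|e^{-TL_0}-e^{-(k-1)T\cL}\big\|\to0\qquad\mbox{uniformly over times }T\gg h^2.$$
Normalized eigenvalues need no extra work. If $D$ is the degree matrix, then moving every edge's second endpoint to its first shows that $\langle u,Du\rangle^{1/2}$ differs from $\sqrt{2k}\|u\|$ by at most $\langle u,Lu\rangle^{1/2}$. By the min--max principle, the $j$th eigenvalue of the normalized Laplacian on $V_0$ is $(1+o(1))\lambda_j(L_0)/(2k)$ whenever $\lambda_j(L_0)\to0$.

\subsection{Sparsification.} Sampling by effective resistance approximates a Laplacian within a factor $1\pm\varepsilon$ using $O(\varepsilon^{-2}n\log n)$ weighted edges \cite{ss}; see \cite{hdk} for uniform sampling of well-clustered graphs. A careful selection needs $O(\varepsilon^{-2}n)$ edges, and $O(n)$ edges cannot achieve a factor $1+o(1)$ even for the complete graph \cite{bss}. At low frequencies this obstruction disappears.

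\begin{corollary}
Let $L_K$ be the Laplacian of any simple $K$-regular graph with $K/\log n\to\infty$, and let every vertex keep $k\geq2$ random edges. Then Theorem \ref{thm:main} applies with $\cL=(2/K)L_K$ and any $\tau\gg(\log n)/K$. If the graph is edge-transitive, it applies with $\tau=0$.
\end{corollary}
\begin{proof}
Only the last claim needs an argument. The best constant in (A3) at the edge $xy$ is $\eta_{xy}=\langle\delta_x-\delta_y,P\cL^+P(\delta_x-\delta_y)\rangle$, where $\cL^+$ is the pseudoinverse. It is the same for all edges, and $\sum_{x,y}P(x,y)\eta_{xy}=\operatorname{tr}(P\cL^+P\cL)\leq\operatorname{tr}P^2=n/K$. So $\eta=1/K$ is admissible.
\end{proof}
For example, in every regular graph of degree $K\geq n^c$, two random edges per vertex determine all normalized eigenvalues in the range $(\log n)/K\ll\lambda\ll1$ up to a factor $1+o(1)$.

\subsection{Further outlook.} We do not prove rates of convergence, and we do not treat the Gaussian edge weights used in the experiments of \cite{lmks}. Nearest neighbors violate (A2) close to a boundary, so the cube is not covered. It would also be interesting to know whether $K\to\infty$ is enough in Theorem \ref{thm:man}, since the example of the cycle is one-dimensional.

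\section{Proof of Theorem 1}
We deduce Theorem \ref{thm:man} from Theorem \ref{thm:main}, applied conditionally on the points. Let $P(x,\cdot)$ be uniform on the $K$ nearest neighbors of $x$, so that (A1) holds. Let $L_K$ be the Laplacian of the graph in which two points are adjacent if either is a candidate of the other.

\subsection{Checking the assumptions.} Put $r(z)=(K/(n\omega_d\rho(z)))^{1/d}$. Chernoff's inequality and a union bound over a fine net show that, for each fixed $a>0$ and uniformly in $z\in\mathcal M$, the ball $B(z,ar(z))$ contains $(1+o(1))a^dK$ sample points. The $K$th neighbor of $x$ is thus at distance $(1+o(1))r(x)$. Call a pair $x,y$ \emph{one-way} if exactly one of them is a candidate of the other. Such a pair has $|x-y|=(1+o(1))r(x)$, so every point is in $o(K)$ of them. This is (A2).

Cover the geodesic ball of radius $3r(x)$ around $x$ by $O(1)$ balls of radius $r(x)/10$ centered in it. Their intersection graph is connected and each contains $\asymp K$ points. Points in equal or intersecting balls are candidates of each other. Let $U_x$ be the set of all these points and $\cE_x$ the part of $\cE$ coming from pairs in $U_x$. The variance of $u$ on each ball, and the squared difference of its means on two intersecting balls, are $\lesssim\cE_x(u)/K$. Hence $\sum_{z\in U_x}(u(z)-c)^2\lesssim\cE_x(u)$ for some $c$. If $y$ is a candidate of $x$, then $U_x$ contains the candidates of both, so
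\begin{equation}\label{eq:loc}
|Pu(x)-Pu(y)|^2\lesssim\cE_x(u)/K.
\end{equation}
This gives (A3) with $\tau=0$ and $\eta\lesssim1/K$.

\subsection{Passing to the limit.} We have $(2/K)\langle u,L_Ku\rangle=\cE(u)+\cE'(u)$, where $\cE'$ is the part of $\cE$ coming from one-way pairs. Every point lies in $O(K)$ of the sets $U_x$, so \eqref{eq:loc} gives $\cE'(Pu)\lesssim\gamma\cE(u)$. By Jensen's inequality, $\cE'(u-Pu)\leq2\gamma\|u-Pu\|^2\leq2\gamma\cE(u)$. Therefore
$$\cL\preceq(2/K)L_K\preceq(1+o(1))\cL.$$
The matrices $(1+(k-1)\cL/\lambda)^{-1}$ and $(1+2(k-1)L_K/(K\lambda))^{-1}$ thus differ by $o(1)$, uniformly in $\lambda$. By polynomial approximation, we may replace $\cL$ by $(2/K)L_K$ in Theorem \ref{thm:main}.

Put $\lambda=(K/(n\omega_d))^{2/d}$. Under our assumptions, \cite[Theorems 2.5 and 2.8]{calder} state that $(2/K)\lambda_j(L_K)/\lambda\to\mu_j/(d+2)$ and that the corresponding normalized eigenvectors are within $o(1)$ of eigenfunctions with eigenvalue $\mu_j$. We have $\lambda h^2\to0$, because $h\leq\log n$ always and $h\leq3$ when $K\geq\sqrt n$. Apply Theorem \ref{thm:main} with $\lambda\ll\lambda^*\ll h^{-2}$. This gives the eigenvalues and the size of $V_0$, and $V_0$ is connected since $\lambda_2(L_0)>0$. For the eigenvectors, take $f$ equal to $1$ near $(k-1)\mu_j/(d+2)$ and supported away from all other limiting eigenvalues. \qed

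\section{Proof of Theorem 2}
Constants $C$ and those implicit in $\lesssim$ and $O(\cdot)$ depend only on $k$, unless a subscript says otherwise. Terms $o(1)$ tend to zero (in probability, if random) with all auxiliary parameters fixed, uniformly in the vertices and functions involved. We always take $n$ large.

An edge $e=(x,i)$ is an \emph{arrow} with tail $x$, label $i\leq k$ and head $Y_e$. We write $b_{xy}=\delta_x-\delta_y$ and $\nabla_{xy}u=u(x)-u(y)$, abbreviated to $b_e$ and $\nabla_eu$ when $y=Y_e$. Thus $\langle u,Lu\rangle=\|\nabla u\|^2$. Let $\Pi_s$ be the spectral projection of $\cL$ onto $[0,s]$ and put $\|u\|_*^2=\cE(u)+\tau\|u\|^2$. The column sums of $P$ are $1+O(\gamma)\leq2$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:basic}
\|P\|^2\leq2,\qquad\|\cL\|\leq6,\qquad\|u-Pu\|^2\leq\cE(u),\qquad\cE(Pu)\lesssim\cE(u).
\end{equation}
Conditionally on the heads of any collection of other arrows,
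\begin{equation}\label{eq:cond}
\PP(Y_e=y\mid\cdot\,)=(1+O(p))P(x,y)\leq2P(x,y),
\end{equation}
except that the probability is zero if $x$ is already known to have chosen $y$. In particular $\E L\preceq2k\cL$.

\subsection{A Concentration Lemma.} Fix $0<t\leq1$ and define the \emph{relaxed energy}
$$Q(v)=\min_w\left(\|\nabla(v+w)\|^2+t\langle w,Dw\rangle\right),\qquad\overline Q=\E Q.$$
With $H=L+tD$, the minimizer is $\chi=-H^{-1}Lv$. Put
$$q_{xy}=(\nabla_{xy}(v+\chi))^2+t\chi(x)^2+t\chi(y)^2.$$
Then $Q(v)=\sum_eq_e$, and the associated bilinear form is $Q(\varphi,v)=\langle\nabla\varphi,\nabla(v+\chi)\rangle$. Testing with $w=0$ and $w=-v$ gives
\begin{equation}\label{eq:Q}
t\|\chi\|^2\leq Q(v)\leq\|\nabla v\|^2,\qquad\overline Q(v)\lesssim\cE(v),\qquad\overline Q(v)\lesssim t\|v\|^2.
\end{equation}

\begin{lemma}\label{lem:conc}
With high probability, for all $u$,
$$\|\nabla Pu\|^2\lesssim\|u\|_*^2\qquad\mbox{and}\qquad|Q(Pu)-\overline Q(Pu)|\leq o(1)\|u\|_*^2.$$
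\end{lemma}
\begin{proof}
We use \cite[Theorem 4.2]{pmt}. If a bounded symmetric matrix $M$ is a function of independent variables, $\Delta_x$ is its change when the $x$th variable is resampled, and $\Sigma=\frac12\sum_x\E'\Delta_x^2$, where $\E'$ averages over the new variable, then for all integers $r\geq1$
\begin{equation}\label{eq:ES}
\E\operatorname{tr}(M-\E M)^{2r}\leq(4r)^r\,\E\operatorname{tr}\Sigma^r.
\end{equation}
Identify quadratic forms in $u$ with matrices by means of the norm $\|\cdot\|_*$. If $\tau=0$ we work modulo $\ker\cL$, on which the forms below vanish. Let $M_0$ and $M_1$ be the matrices of $\|\nabla v\|^2$ and $Q(v)$, where $v=Pu$.

Resample the $k$ arrows of $x$. Let $A_x$ be the sum of $q$ over the $k$ old and $k$ new arrows, all computed with the old $\chi$. It is a quadratic form in $u$. At $w=\chi$, the new functional differs from $Q(v)$ by at most $A_x$. Its gradient there has squared norm $\lesssim A_x$, since the old gradient vanishes, and its Hessian is at least $2t$. Its minimum therefore differs from $Q(v)$ by at most $CA_x/t$. That is, $\pm\Delta_x\preceq CA_x/t$, which implies $\Delta_x^2\preceq C_t\|A_x\|A_x$.

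If $\|u\|_*=1$, then $|\nabla_{xy}v|\leq\sqrt\eta$ for all candidate pairs, by (A3). Evaluating $H\chi=-Lv$ at a maximum and a minimum of $\chi$ gives $|\chi|\leq\sqrt\eta/t$. Hence $\|A_x\|\leq C_t\eta$. By \eqref{eq:basic}--\eqref{eq:Q},
$$\sum_x\E'A_x\lesssim Q(v)+\cE(v)+\|\chi\|^2\leq C_t\left(\|\nabla v\|^2+\|u\|_*^2\right).$$
So $\Sigma\preceq C_t\eta(M_0+1)$ for $M_1$. The same bound holds for $M_0$, directly from (A3). Let $r=\lceil\log n\rceil$ and $\omega_i=(\E\|M_i-\E M_i\|^{2r})^{1/2r}$. Since $\|\E M_0\|\lesssim1$, inequality \eqref{eq:ES} gives
$$\omega_i^2\leq C_t\,\eta\log n\,(1+\omega_0),\qquad i=0,1.$$
Thus $\omega_0\to0$, and then $\omega_1\to0$.
\end{proof}

\subsection{The constant $k-1$.} For an arrow $e$ with tail $x$, let $H_e$ and $\chi^e$ be defined like $H$ and $\chi$ in the graph without $e$. Since $k\geq2$, we have $H_e\succeq t$. For a candidate $y$ of $x$ put
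$$r_e=H_e^{-1}(x,x),\qquad c_e(y)=\frac1{1+\langle b_{xy},H_e^{-1}b_{xy}\rangle},\qquad a_e(y)=c_e(y)\frac{\PP(Y_e=y\mid\mbox{other arrows})}{P(x,y)}.$$
Then $r_e\leq1/t$ and $0\leq a_e\leq2$. If $B$ is a graph Laplacian plus a positive diagonal matrix, the maximum principle gives $0\leq B^{-1}(x,y)\leq B^{-1}(x,x)$. Consequently
\begin{equation}\label{eq:max}
|(B^{-1}b_{xy})(z)|\leq\langle b_{xy},B^{-1}b_{xy}\rangle\qquad\mbox{for }z\in\{x,y\}.
\end{equation}

\begin{lemma}\label{lem:local}
There are constants $\kappa,\kappa',\kappa''$, depending on $k$ and $t$, such that for $y\neq y'$ and for $e,e'$ with different tails
$$\E a_e(y)=\kappa+o(1),\qquad\E a_e(y)a_e(y')=\kappa'+o(1),\qquad\E a_e(y)a_{e'}(y)=\kappa''+o(1).$$
Moreover, $\PP(r_e>4t^{-1/2})=o(1)$ and $k\kappa=k-1+O(\sqrt t)$.
\end{lemma}
\begin{proof}
Explore $G$ to a fixed depth from at most three distinct vertices, revealing at each step all arrows at one vertex $z$. Suppose a bounded number of arrows has been found so far. The undiscovered vertices are still independent, each conditioned on an event of probability $1-O(p)$. An arrow of such a vertex $x$ points to $z$ with probability $(1+o(1))P(x,z)$, and these numbers sum to $1+o(1)$ by (A2). The numbers of new incoming arrows with labels $1,\dots,k$ are therefore asymptotically independent and Poisson with mean $1$. The probability of finding an arrow between two previously discovered vertices is $o(1)$. So the neighborhoods converge in total variation, uniformly in the starting vertices, to independent copies of one random tree. In this tree each vertex has $k$ outgoing arrows and, apart from the arrow through which it was found, a Poisson(1) number of incoming arrows of each label.

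If $D_e$ is the degree matrix and $T_e$ the transition matrix of the simple random walk on $G-e$, then $H_e^{-1}=\sum_{i\geq0}(1+t)^{-i-1}T_e^iD_e^{-1}$. Thus $c_e(y)$ is determined, up to an arbitrarily small error, by neighborhoods of $x$ and $y$ of bounded depth. By \eqref{eq:cond}, $\E|a_e(y)-c_e(y)|=O(p)$. The three limits follow, and they do not depend on the labels by exchangeability.

With probability $1-o(1)$, the graph $G-e$ contains a path on $\ell=\lceil t^{-1/2}\rceil$ vertices starting at $x$. Averaging along it gives $u(x)^2\leq\max\{2/(\ell t),2\ell\}\langle u,H_eu\rangle$ for all $u$. Hence $r_e\leq4t^{-1/2}$.

To identify $\kappa$, let $B=H_e+b_eb_e^T$, so that $c_e(Y_e)=1-\langle b_e,B^{-1}b_e\rangle$. The matrix $H-B$ is diagonal, with entries $t$ at the two ends of $e$ and zero elsewhere. The resolvent identity and \eqref{eq:max} give $c_e(Y_e)=1-\langle b_e,H^{-1}b_e\rangle+O(t)$. Therefore
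$$\sum_ec_e(Y_e)=kn-\operatorname{tr}(H^{-1}L)+O(tn)=(k-1)n+\sum_xtD(x)H^{-1}(x,x)+O(tn).$$
Each term of the last sum lies in $[0,1]$. Since $H\succeq H_e$, it is at most $4\sqrt tD(x)$ with probability $1-o(1)$, and $\sum_xD(x)=2kn$. The left side has expectation $kn(\kappa+o(1))$.
\end{proof}

\begin{lemma}\label{lem:mean}
For all $\varphi$ and $v$,
$$|\overline Q(\varphi,v)-(k-1)\cE(\varphi,v)|\lesssim\sqrt{t\,\cE(\varphi)\cE(v)}+\|\cL\varphi\|\sqrt{\overline Q(v)/t}.$$
\end{lemma}
\begin{proof}
We may assume $\cE(\varphi)=\cE(v)=1$, so that $\overline Q(v)\lesssim1$. Put $j_e=\nabla_e(v+\chi)$. Subtracting the equations for $\chi$ and $\chi^e$ gives
\begin{equation}\label{eq:cav}
\chi^e-\chi=H_e^{-1}\sigma_e,\qquad\sigma_e=j_eb_e+t\chi(x)\delta_x+t\chi(Y_e)\delta_{Y_e},\qquad\|\sigma_e\|_1^2\lesssim q_e.
\end{equation}
Pair this with $b_e$, multiply by $c_e(Y_e)$ and use \eqref{eq:max}. The result is
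$$|j_e-c_e(Y_e)\nabla_e(v+\chi^e)|\leq t|\chi(x)|+t|\chi(Y_e)|\leq\sqrt{2tq_e}.$$
We insert this into $\overline Q(\varphi,v)=\E\sum_ej_e\nabla_e\varphi$ and use Cauchy--Schwarz on the error. Neither $\chi^e$ nor the function $c_e$ depends on $Y_e$, so averaging over $Y_e$ yields
$$\overline Q(\varphi,v)=O(\sqrt t)+\E\sum_{e=(x,i)}\sum_yP(x,y)a_e(y)\nabla_{xy}\varphi\,\Big[\nabla_{xy}v+\chi^e(x)-\chi(y)-(\chi^e-\chi)(y)\Big].$$
By Lemma \ref{lem:local}, the first term in the bracket contributes $(k-1)\cE(\varphi,v)+O(\sqrt t)$. The last contributes $o(1)$, because \eqref{eq:cav} gives $\sum_yP(x,y)(\chi^e-\chi)(y)^2\lesssim pq_e/t^2$.

The two middle terms contribute $\E\sum_eF_e\chi^e(x)-\E\sum_yF'_y\chi(y)$, where
$$F_e=\sum_yP(x,y)a_e(y)\nabla_{xy}\varphi,\qquad F'_y=\sum_{e=(x,i)}P(x,y)a_e(y)\nabla_{xy}\varphi.$$
Let $d^+(x)=\sum_yP(x,y)\nabla_{xy}\varphi$ and $d^-(x)=\sum_yP(y,x)\nabla_{xy}\varphi$. Then $d^++d^-=\cL\varphi$, while $\|d^+-d^-\|^2\leq2\gamma$ by Cauchy--Schwarz. Expand the squares $F_e^2$ and $F_y'^2$ and apply Lemma \ref{lem:local}. The terms with a repeated vertex contribute $O(p)$ in total, so
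$$\sum_e\E F_e^2+\sum_y\E F_y'^2=k\kappa'\|d^+\|^2+k^2\kappa''\|d^-\|^2+o(1)\lesssim\|\cL\varphi\|^2+o(1).$$
Since $\E\|\chi\|^2\leq\overline Q(v)/t$, the sum involving $F'_y$ obeys the claimed bound. For the other sum, \eqref{eq:cav} gives $|\chi^e(x)|\lesssim(t^{-1/2}+r_e)\sqrt{q_e}$. We always have $F_e^2\leq4\sum_yP(x,y)(\nabla_{xy}\varphi)^2$ and $r_e\leq1/t$. The events $r_e>4t^{-1/2}$ are therefore negligible, and
$$\sum_e\E\,(t^{-1/2}+r_e)^2F_e^2\lesssim\|\cL\varphi\|^2/t+o(1).$$
Cauchy--Schwarz and $\E\sum_eq_e=\overline Q(v)$ finish the proof.
\end{proof}

\begin{corollary}\label{cor:Q}
Fix $0<s\leq t\leq1$. With high probability, for all $u$,
\begin{align}
Q(P\Pi_su)&\leq(k-1)\cE(u)+C\big(\sqrt t+\sqrt{s/t}\big)\|u\|_*^2,\label{eq:up}\\
\sqrt{(k-1)\cE(\Pi_su)}&\leq\big(1+C\sqrt{s/t}\big)\sqrt{Q(Pu)}+C\sqrt t\,\|u\|_*.\label{eq:low}
\end{align}
\end{corollary}
\begin{proof}
Let $\varphi=\Pi_su$. Then $\|\cL\varphi\|^2\leq s\cE(\varphi)$ and $\cE(\varphi,u)=\cE(\varphi)$. Lemma \ref{lem:mean} for the pair $(\varphi,\varphi)$ gives $\overline Q(\varphi)\leq(k-1+C\sqrt t+C\sqrt{s/t})\cE(\varphi)$. For the pair $(\varphi,u)$, together with $\overline Q(\varphi,u)^2\leq\overline Q(\varphi)\overline Q(u)$, it then gives
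$$\sqrt{(k-1)\cE(\varphi)}\leq\big(1+C\sqrt{s/t}\big)\sqrt{\overline Q(u)}+C\sqrt{t\cE(u)}.$$
By \eqref{eq:basic} and \eqref{eq:Q}, $\overline Q(u-Pu)\lesssim t\cE(u)$, and likewise for $\varphi$. So we may insert $P$ in the arguments of $\overline Q$ and apply Lemma \ref{lem:conc}.
\end{proof}

\subsection{A Pruning Lemma.} The graph may contain small dense sets that are barely attached to the rest. We now isolate them. Put $\zeta=p\log n$ and $m=\lceil\sqrt{(\log n)/p}\,\rceil$, so that
$$h\ll\log n\ll m,\qquad pm\lesssim\sqrt\zeta,\qquad\zeta^h=1/n.$$
A \emph{possible arrow} $\alpha=(x,i,y)$, with $y$ a candidate of $x$, has weight $\pi(\alpha)=2P(x,y)$. The weight $\pi(F)$ of a set of possible arrows is the product of their weights. By \eqref{eq:cond}, $\PP(F\subset G)\leq\pi(F)$. The possible arrows at a vertex have total weight at most $6k$, and there are at most $4^s$ rooted plane trees on $s$ vertices. The trees on $s$ vertices that contain a given vertex thus have total weight at most $C^s$. Those that contain a given $\alpha$ have total weight at most $C^s\pi(\alpha)$.

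A \emph{knot} of size $s$ is a connected set of $s-1+\lceil s/4\rceil$ possible arrows on $s$ vertices. Choose a spanning tree and then the remaining $r=\lceil s/4\rceil$ arrows. For $s\leq20m$, this shows that the knots of size $s$ through a given vertex have total weight at most
\begin{equation}\label{eq:knot}
C^s\frac{(2kps^2)^r}{r!}\leq(C'ps)^{s/4}\leq\zeta^{s/10}.
\end{equation}
For knots through a given $\alpha$ the bound is $\zeta^{s/10}\pi(\alpha)$. In particular, with probability at least $1-2/n$, the graph contains no knot of size between $20h$ and $20m$. Writing $e(S)$ for the number of arrows inside $S$, we may assume that
\begin{equation}\label{eq:sparse}
e(S)<\tfrac54|S|\qquad\mbox{for all connected }S\mbox{ with }20h\leq|S|\leq20m.
\end{equation}

\begin{lemma}\label{lem:prune}
If \eqref{eq:sparse} holds, there is a partition $V=W\cup X$ with the following properties.
\begin{enumerate}
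\item[(a)] Each component of $G[W]$ has fewer than $20h$ vertices and is spanned by a knot.
\item[(b)] The components of $G[W]$ adjacent to any one $y\in X$ have total size at most $20h$.
\item[(c)] Each connected $S\subset X$ with $|S|\leq m$ sends at least $|S|/2$ arrows to $X\setminus S$. In particular $V\setminus V_0\subset W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $W=\emptyset$. As long as there is a nonempty connected $S$ outside $W$ with $|S|\leq m$ and $e(W\cup S)-e(W)\geq\frac32|S|$, add it to $W$. At the end (c) holds, because $S$ emits at least $2|S|$ arrows.

At every stage, each component $U$ of $G[W]$ has $e(U)\geq\frac32|U|$. We show by induction that $|U|<20h$. By \eqref{eq:sparse}, it is enough to exclude that adding $S$ creates a component with more than $20m$ vertices. If it did, attach the adjacent old components to $S$ one at a time until the size reaches $6m$. The resulting connected set has at most $7m$ vertices and at least $\frac32\cdot\frac56=\frac54$ arrows per vertex, contradicting \eqref{eq:sparse}. This proves (a). If (b) failed, attaching components to $y$ until their total size exceeds $20h$ would give the same contradiction.
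\end{proof}

Fix an integer $\ell\geq0$ and let $E_\ell$ be the set of arrows with an endpoint within distance $\ell$ of $W$. An \emph{$\ell$-pattern} is a connected set $F$ of possible arrows that contains a knot of size less than $20h$, such that every arrow of $F$ has an endpoint within distance $\ell$ of that knot in $F$. Grow a breadth-first forest from $W$. Assign each vertex to the component of $G[W]$ from which it is reached, and each arrow of $E_\ell$ to the component of an endpoint nearest to $W$. By (a), this partitions $E_\ell$ into a family $\mathcal F_\ell$ of $\ell$-patterns. (If \eqref{eq:sparse} fails, let $\mathcal F_\ell$ be empty.) The patterns are disjoint sets of arrows, so for every family $\mathcal J$
\begin{equation}\label{eq:spread}
\PP(\mathcal J\subset\mathcal F_\ell)\leq\prod_{F\in\mathcal J}\pi(F).
\end{equation}

\begin{lemma}\label{lem:pattern}
For fixed $\ell$ and $\Lambda\geq1$, the $\ell$-patterns satisfy $\sum_{F\ni\alpha}\Lambda^{|F|}\pi(F)\leq o(1)\,\pi(\alpha)$.
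\end{lemma}
\begin{proof}
Multiply the weight of each arrow by $\Lambda$. The \emph{seed} of $F$ consists of its knot, $\alpha$, and a shortest path between them. By \eqref{eq:knot}, the seeds whose knot has size $s$ have total weight at most $C_{\ell,\Lambda}^s\zeta^{s/10}\pi(\alpha)$, and they have at most $s+\ell+2$ vertices. The rest of $F$ is added in at most $\ell+1$ layers, each consisting of arrows that touch the vertices newly reached by the previous one. The total weight of all ways to add $i$ layers to $r$ vertices is at most $z_i^r$, where $z_0=1$ and $z_{i+1}=\exp(6k\Lambda z_i)$. Indeed, a first layer $A$ reaches at most $|A|$ new vertices, and $\sum_A(\Lambda z_i)^{|A|}\pi(A)\leq\exp(6kr\Lambda z_i)$. The sum in the lemma is therefore at most $\pi(\alpha)\sum_{s\geq1}C_{\ell,\Lambda}^s\zeta^{s/10}$, with a larger constant, and $\zeta\to0$.
\end{proof}

A set with few vertices could still carry most of the energy of some function. The next lemma shows that $W$ does not.

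\begin{lemma}\label{lem:negl}
We have $\|\one_WP\|=o(1)$. For fixed $\ell$ and all $u$, we have $\sum_{e\in E_\ell}(\nabla_ePu)^2\leq o(1)\|u\|_*^2$.
\end{lemma}
\begin{proof}
Let $M_\alpha\succeq0$ be deterministic matrices of order at most $n$ with $\|M_\alpha\|\leq\beta=o(1/\log n)$ and $\|\sum_\alpha\pi(\alpha)M_\alpha\|\lesssim1$. We claim that $\|\sum_{\alpha\in E_\ell}M_\alpha\|=o(1)$. For $\alpha=(x,i,y)$, the two assertions follow by taking the form $(Pu(x))^2$ relative to $\|\cdot\|$, with $\beta=p$, and the form $(\nabla_{xy}Pu)^2$ relative to $\|\cdot\|_*$, with $\beta=\eta$.

Put $M_F=\sum_{\alpha\in F}M_\alpha$. By Lemma \ref{lem:pattern}, $\omega=\|\sum_F\exp(|F|)\pi(F)M_F\|\to0$. We compare $\mathcal F_\ell$ with an independent family using \cite[Theorem 1.2]{pp}, which says the following. Let $\Psi$ be a supremum of nonnegative additive functions on the subsets of a finite set, and let $\mu>0$ be its mean when each element is selected independently with probability $q$. Then there is a collection $\mathcal G$ with $\sum_{I\in\mathcal G}q^{|I|}\leq1/2$ such that every set with $\Psi\geq C_0\mu$ contains a member of $\mathcal G$. Here $C_0$ is absolute. That a bound like \eqref{eq:spread} forces a random set to avoid such a collection is an observation of Talagrand \cite{tal}.

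Fix $A\geq1$ and take $0<q<\min_F\pi(F)$. Replace each pattern $F$ by $\lceil A\pi(F)/q\rceil$ copies, and let $\Psi$ be the norm of the sum of the corresponding matrices $M_F$. Choose a uniformly random copy of each member of $\mathcal F_\ell$. By \eqref{eq:spread}, the resulting set contains any given $I$ with probability at most $(q/A)^{|I|}$. Apart from the trivial case $\mu=0$, a union bound over $\mathcal G$ gives
$$\PP\Big(\Big\|\sum_{F\in\mathcal F_\ell}M_F\Big\|\geq C_0\mu\Big)\leq\frac1{2A}.$$
For independent symmetric matrices $S_i$ one has $\E\lambda_{\max}(\sum S_i)\leq\log\operatorname{tr}\exp(\sum\log\E\exp S_i)$, see \cite[Theorem 3.6.1]{tropp}. If $S_i$ equals $M_F/\beta$ with probability $q$ and zero otherwise, then
$$\log\E\exp S_i\preceq q\left(\exp(M_F/\beta)-1\right)\preceq q\exp(|F|)M_F/\beta.$$
Hence $\mu\leq\beta\log n+2A\omega\to0$. Since $A$ is arbitrary, the claim follows.
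\end{proof}

\subsection{An Expansion Lemma.} Let $\nabla_Xf$ be the restriction of $\nabla f$ to the arrows inside $X$. For $S\subset X$, let $\partial S$ be the set of arrows between $S$ and $X\setminus S$, in either direction.

\begin{lemma}\label{lem:exp}
For each sufficiently small fixed $\varepsilon>0$, with high probability every $f$ supported in $X$ satisfies
$$\cE(f)\leq\varepsilon\|f\|^2+C\varepsilon^{-5}\|\nabla_Xf\|^2.$$
\end{lemma}
\begin{proof}
Put $\delta=(\varepsilon/8)^2$. We first show that, with high probability, every connected $S\subset X$ of size $s\geq m$ has three properties. In each case the probability bound will be summable to $o(1)$ over $s\geq m$, because $m\gg\log n$.

\emph{(i) At most $\delta s$ arrows join $S$ and $W$.} Otherwise $G$ contains a tree on $s$ vertices and a family of $0$-patterns touching it, all disjoint as sets of arrows, where the patterns have at least $\delta s$ arrows in total. By Lemma \ref{lem:pattern}, the sum of $\Lambda^{|F|}\pi(F)$ over the patterns through a vertex is at most $1$. The probability is thus at most $nC^s\Lambda^{-\delta s}\exp(s)$, and we take $\Lambda$ large.

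\emph{(ii) The arrows with label $1$ form at most $\delta s$ cycles in $S$.} These cycles are directed and vertex-disjoint. If there are more than $\delta s$, delete one arrow from each and extend the remaining paths to a spanning tree of $G[S]$. The tree and the set of heads of the deleted arrows determine those arrows: from each head, follow arrows of the tree with label $1$ for as long as possible. The probability is at most $nC^s2^s(2p)^{\delta s}$.

\emph{(iii) If $|\partial S|\leq\delta s$, then $P(S,S^c):=\sum_{x\in S,\,y\notin S}P(x,y)\leq\sqrt\delta s$.} Suppose $S$ satisfies (i) and (ii) and violates (iii). At most $2\delta s$ arrows join $S$ and $S^c$. Consider the arrows with label $1$ inside $S$. Each component of this graph contains a cycle or a vertex whose arrow with label $1$ leaves $S$. So there are at most $3\delta s$ components, and they can be joined by at most $3\delta s$ further arrows of $G[S]$, which we call links.

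Independently of $G$, mark each arrow with label $1$ with probability $1-\delta$ and each other arrow with probability $\delta$. Choose a uniform root and let $R$ be its component in the graph of marked arrows. Let $\mathcal A$ be the event that
\begin{itemize}
\item $|R|=s$ and $P(R,R^c)>\sqrt\delta s$;
\item among the arrows with label $2$ and tail in $R$, at most $3\delta s$ are marked;
\item at most $2\delta s$ of these arrows leave $R$.
\end{itemize}
If $S$ exists, then $\mathcal A$ occurs whenever the root is in $S$ and the marked arrows touching $S$ are exactly the links and the arrows with label $1$ inside $S$. This prescribes at most $(k+1)s$ marks, of which at most $5\delta s$ take their unlikely value. So in this case
$$\PP(\mathcal A\mid G)\geq n^{-1}\delta^{5\delta s}(1-\delta)^{(k+1)s}.$$
On the other hand, condition on the root, the marks and the heads of the marked arrows. This determines $R$ and the first two requirements. The unmarked arrows with label $2$ remain independent. If the first two requirements hold, \eqref{eq:cond} shows that the expected number of them leaving $R$ is at least $(\sqrt\delta-3\delta-O(p))s\geq\sqrt\delta s/2$. Chernoff's inequality gives $\PP(\mathcal A)\leq\exp(-\sqrt\delta s/16)$. The probability that $S$ exists is therefore at most
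$$n\exp\left(C\delta\log(1/\delta)s-\sqrt\delta s/16\right),$$
which proves (iii) for small $\delta$.

We deduce that every $S\subset X$ satisfies
\begin{equation}\label{eq:cut}
\cE(\one_S)\leq3\sqrt\delta\,|S|+3\delta^{-1}|\partial S|.
\end{equation}
The left side is subadditive and the right side additive over the components of $G[S]$, so we may assume that $S$ is connected. By (A2), $\cE(\one_S)\leq2P(S,S^c)+\gamma|S|\leq3|S|$. This settles the case $|\partial S|\geq\delta|S|$. In the other case $|S|>m$ by Lemma \ref{lem:prune}(c), and (iii) applies.

Now let $f\geq0$. For an arrow $e$ with tail $x$ we have $|\nabla_ef^2|\leq|\nabla_ef|(2f(x)+|\nabla_ef|)$, and for all pairs $(\nabla_{xy}f)^2\leq|\nabla_{xy}f^2|$. Integrating \eqref{eq:cut} over the superlevel sets of $f^2$ gives
$$\cE(f)\leq3\sqrt\delta\|f\|^2+\frac3\delta\left(2\sqrt k\|f\|\|\nabla_Xf\|+\|\nabla_Xf\|^2\right)\leq4\sqrt\delta\|f\|^2+C\delta^{-5/2}\|\nabla_Xf\|^2.$$
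For general $f$, use $\cE(f)\leq2\cE(f_+)+2\cE(f_-)$.
\end{proof}

\subsection{Outline of the Proof.} The rest of the argument is deterministic. It uses the preceding estimates for finitely many values of the parameters and has three steps.
\begin{enumerate}
\item Change a given function on $W$, and bound its low frequencies by its energy in $G$ plus a small multiple of its total $\cE$-energy.
\item Use the Expansion Lemma to bound the total $\cE$-energy.
\item Compare the variational problems that define the two resolvents.
\end{enumerate}

\subsection{Step 1.} By Lemma \ref{lem:negl}, $\|\one_WP\|\leq1/2$. Given $u$, we can thus define
$$\hat u=(1-\one_WP)^{-1}\one_Xu.$$
It satisfies $\hat u=u$ on $X$, $\hat u=P\hat u$ on $W$, and $\|\hat u\|\leq2\|u\|$. Put
$$v=P\hat u,\qquad g=u-v,\qquad A=\|\nabla u\|^2+\tau\|u\|^2,\qquad N=\cE(\hat u)+A.$$
Then $\|\hat u\|_*^2\leq4N$ and $\one_Xg=\hat u-P\hat u$. By \eqref{eq:basic} and Lemma \ref{lem:conc},
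\begin{equation}\label{eq:g}
\|\one_Xg\|^2+\|\nabla g\|^2\lesssim N.
\end{equation}
We test the definition of $Q(v)$ with $w=\theta g$, where
$$\theta(x)=\min\{1,\sqrt t\,(\operatorname{dist}_G(x,W)-1)_+\}.$$
For an arrow $e$ from $x$ to $y$,
$$\nabla_e(v+\theta g)=\theta(y)\nabla_eu+(1-\theta(y))\nabla_ev+g(x)\nabla_e\theta.$$
The first term has norm at most $\|\nabla u\|$. The second is supported on $E_\ell$ with $\ell=\lceil1+t^{-1/2}\rceil$, so it has norm $o(1)\sqrt N$ by Lemma \ref{lem:negl}. If $x\in W$, then $\theta$ vanishes at both ends of $e$. The third term therefore has norm at most $\sqrt{kt}\|\one_Xg\|$. For the same reason, and since $g(y)^2\leq2g(x)^2+2(\nabla_eg)^2$, estimate \eqref{eq:g} gives $\langle\theta g,D\theta g\rangle\lesssim N$. Altogether $\sqrt{Q(v)}\leq\|\nabla u\|+C\sqrt{tN}$. Now \eqref{eq:low} shows that, for fixed $s\leq t\leq1$,
\begin{equation}\label{eq:star}
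\sqrt{(k-1)\cE(\Pi_s\hat u)}\leq\big(1+C\sqrt{s/t}\big)\|\nabla u\|+C\sqrt{tN}.
\end{equation}

\subsection{Step 2.} We claim that
\begin{equation}\label{eq:coer}
N\lesssim A.
\end{equation}
Fix a large integer $J$. The implicit constants in the next four displays do not depend on it. Taking $s=t=2^{-i}$ in \eqref{eq:star} gives $\cE(\Pi_{2^{-i}}\hat u)\lesssim A+2^{-i}N$ for $0\leq i\leq J$. Write $\hat u=\varphi+\psi$ with $\varphi=\Pi_{2^{-J}}\hat u$. Splitting $\psi$ into dyadic frequency bands, we obtain
$$\|\varphi\|_*^2\lesssim A+2^{-J}N,\qquad\|\psi\|^2\leq\cE(\hat u)+\sum_{i=0}^{J-1}2^{i+1}\cE(\Pi_{2^{-i}}\hat u)\lesssim2^JA+JN.$$
The gain is that $N$ appears with the factor $J$ instead of $2^J$. Let $f=\one_X(\hat u-P\varphi)$. On $W$ we have $\hat u-P\varphi=P\psi$, so $f-\psi=(\varphi-P\varphi)-\one_WP\psi$. By \eqref{eq:basic} and Lemmas \ref{lem:conc} and \ref{lem:negl},
$$\|f-\psi\|^2\lesssim A+2^{-J}N,\qquad\|\nabla_Xf\|^2\leq2\|\nabla u\|^2+2\|\nabla P\varphi\|^2\lesssim A+2^{-J}N.$$
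Lemma \ref{lem:exp} with $\varepsilon=J^{-2}$ gives
$$\cE(f)\lesssim J^{-2}(2^JA+JN)+J^{10}(A+2^{-J}N).$$
Since $\cE(\psi)\leq2\cE(f)+12\|f-\psi\|^2$, it follows that
$$N=A+\cE(\varphi)+\cE(\psi)\lesssim(2^J+J^{10})A+(J^{-1}+J^{10}2^{-J})N.$$
For $J$ sufficiently large in terms of $k$, the last term can be absorbed. This proves \eqref{eq:coer}.

\subsection{Step 3.} Fix $t$ and put $s=t^2$. Let $\lambda>0$ with $\tau\leq\lambda\leq\lambda^*$. All errors below are uniform in $\lambda$.

\textbf{From the graph to $\cL$.} Let $u$ be supported in $V_0$, with $\|u\|\leq1$ and $\|\nabla u\|^2\leq\lambda$. We claim that $\varphi=\Pi_s\hat u$ satisfies
\begin{equation}\label{eq:one}
(k-1)\cE(\varphi)\leq\|\nabla u\|^2+C\sqrt t\,\lambda,\qquad\|\varphi-u\|=o(1).
\end{equation}
By \eqref{eq:coer}, $N\lesssim\lambda$. The first bound is then \eqref{eq:star}, and $\|\varphi-\hat u\|^2\leq N/s=o(1)$. It remains to estimate $u-\hat u=\one_Wg$. On $W\setminus V_0$ we have $g=-P\hat u$, which has norm $o(1)$ there by Lemma \ref{lem:negl}. A component $U\subset V_0$ of $G[W]$ has fewer than $20h<\log n$ vertices, so it has a neighbor $y_U\in X$. Following a path to $y_U$ gives
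$$\sum_{x\in U}g(x)^2\leq2|U|g(y_U)^2+2|U|^2\sum_{e\text{ touches }U}(\nabla_eg)^2.$$
By Lemma \ref{lem:prune}(a),(b) and \eqref{eq:g}, the sum over all $U$ is $\lesssim h^2N\lesssim h^2\lambda^*=o(1)$. This proves \eqref{eq:one}.

\textbf{From $\cL$ to the graph.} Let $\|\varphi\|\leq1$ and $\cE(\varphi)\leq\lambda$. Put $v=P\Pi_s\varphi$, let $\chi$ be the minimizer for $Q(v)$, and set $u=\one_{V_0}(v+\chi)$. Then
\begin{equation}\label{eq:two}
\|\nabla u\|^2\leq(k-1)\cE(\varphi)+C\sqrt t\,\lambda,\qquad\|u-\varphi\|=o(1).
\end{equation}
The first bound follows from \eqref{eq:up}, since $V_0$ is a union of components. For the second, $\|v-\varphi\|^2\lesssim\lambda/s$ and $\|\chi\|^2\lesssim\lambda/t$, while $V\setminus V_0\subset W$ and $\|\one_Wv\|=o(1)$.

\textbf{Conclusion.} Let $R=(1+L_0/\lambda)^{-1}$, extended by zero, and $R'=(1+(k-1)\cL/\lambda)^{-1}$. For a unit vector $\xi$,
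\begin{align*}
1-\langle\xi,R\xi\rangle&=\min_{\operatorname{supp}u\subset V_0}\left(\|u-\xi\|^2+\|\nabla u\|^2/\lambda\right),\\
1-\langle\xi,R'\xi\rangle&=\min_\varphi\left(\|\varphi-\xi\|^2+(k-1)\cE(\varphi)/\lambda\right).
\end{align*}
Both minima are at most $1$, and the minimizers $R\xi$ and $R'\xi$ have norm at most $1$. So \eqref{eq:one} and \eqref{eq:two} apply to them and give $\|R-R'\|\leq C\sqrt t+o(1)$. As $t$ is arbitrary, the first assertion of the theorem holds for $f(z)=1/(1+z)$. Every admissible $f$ is a uniform limit of polynomials in $1/(1+z)$ without constant term, which gives the general case.

If $\lambda_j(\cL)\leq\lambda^*$, take $\lambda=\max\{\lambda_j(\cL),\tau\}$, or let $\lambda\downarrow0$ if this number is zero. The $j$th largest eigenvalue of $R'$ is then at least $1/k$. By Weyl's inequality, that of $R$ differs from it by $o(1)$, so $|\lambda_j(L_0)-(k-1)\lambda_j(\cL)|\leq o(1)\lambda$. Finally, $|V\setminus V_0|\leq|W|=\|\one_WP\one\|^2=o(n)$. \qed

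\end{document}
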